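# Isolated Decoders versus List Decoding in Broadcast Joint Source-Channel Coding with an Unknown State

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is broadcast to $K$ decoders that cannot communicate, and one good reconstruction is enough. We ask whether they can replace a single decoder with a list of size $K$ when their channels have independent noise but share an unknown state. For lossless one-shot transmission over finite-input Gaussian channels, they retain at least a fraction $2/(K-1+\sqrt2)^2$ of the list decoder's small-noise error exponent, and this constant is optimal for every $K$. Lossy transmission admits no such guarantee: for every $K$ there is an instance in which a list of size two has exponentially small error while $K$ isolated decoders have an error floor. At long blocklengths, isolated decoders attain the list-decoding capacity of every unconstrained finite arbitrarily varying channel, and of the Gaussian one when the jammer-to-signal ratio is not an integer. On symmetrizable finite channels, codes that only share or partition a codebook achieve no positive rate.

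## I. Introduction

In the broadcast joint source-channel coding (JSCC) problem of Rowan, Phan and Khisti [1], a codeword reaches $K$ decoders through independent channels, and the system succeeds if any decoder meets the distortion constraint. The $K$ outputs form a list, but each entry is computed from a different observation. The authors of [1] distinguish this from list decoding, and show that giving the decoders disjoint codebooks yields a gain that fades with the blocklength. We ask what the distinction costs: *how much of a list decoder's performance can $K$ isolated decoders recover?*

The question matters most when a list is indispensable. Suppose that an interferer or jammer, heard by all receivers, makes several messages plausible. We model this by adding to the channel of [1] an unknown state, common to all links. It is tempting to let decoder $k$ report the $k$th entry of its own list. However, noise makes the decoders disagree about borderline candidates, and hence about the position of the true message. Every decoder may then have the true message on its list while none reports it.

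The one-shot bounds of [1], [2] build on coupling methods such as the Poisson matching lemma [3], and they assume known statistics. Centralized lists are compared with decentralized MMSE estimators in [4]. For arbitrarily varying channels (AVCs), the capacity of a *single* list decoder is given in [5]–[7], and constrained channels are studied in [8]. The closest combinatorial problem is memoryless worker-task assignment [9], in which all workers see the same set of tasks and should move little when it changes. We are not aware of an earlier conversion of a list decoder into isolated decoders with noisy views.

Our main tool is a *handover rule*, which decides which decoder reports which candidate. When a candidate passes from one decoder to another, the second takes it up before the first releases it. The rule gives the optimal constant for lossless one-shot Gaussian transmission, and a topological obstruction shows that no such constant exists for lossy transmission. The rule also attains the list capacity of the AVCs specified below. Diversity among decoders can therefore raise the capacity from zero to its randomized-coding value.

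## II. Problem Setup

The source $W$ has full support on a finite set $\mathcal W$, and the encoder sends $X=f(W)$. A state $s$ is chosen with knowledge of the code but not of $W$, and no terminal observes it. Given $(X,s)$, the outputs $Y_1,\dots,Y_K$ are iid. Decoder $k$ outputs $g_k(Y_k)$, and
$$P_e=\sup_s\Pr\Big[\bigcap_{k=1}^K\{d(W,g_k(Y_k))>D\}\Big].$$
All codes are deterministic, and there is no side information. *Lossless* transmission means Hamming distortion with $D=0$ on $\mathcal W=\{1,\dots,M\}$, where $M>K$.

A *list decoder* sees one output $Y$ and returns at most $K$ reconstructions. Its error $P_{\rm list}$ is the supremum over $s$ of the probability that none is within distortion $D$.

Isolated decoders define the list $\{g_1(Y),\dots,g_K(Y)\}$. If their individual errors given $(W,s)$ are $e_k$, this list fails with probability at most $\min_ke_k\le(\prod_ke_k)^{1/K}$. By Jensen's inequality it satisfies
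$$P_{\rm list}\le P_e^{1/K}.\tag{1}$$
We study the reverse conversion in two settings.

*One-shot Gaussian channels.* The input alphabet is finite and
$$Y_k=\theta(X,s)+\sigma N_k\in\mathbb R^b,\tag{2}$$
where the $N_k$ are independent standard Gaussian vectors and $\theta$ is arbitrary. Let $\Theta_x$ be the set of values of $\theta(x,\cdot)$. Any family of nonempty sets $\Theta_x$ arises in this way: let the state specify one point from each. With stars denoting infima over codes, and everything but $\sigma$ fixed, define
$$E_{\rm iso}=\liminf_{\sigma\to0}\,-\sigma^2\ln P_e^*,\qquad E_{\rm list}=\liminf_{\sigma\to0}\,-\sigma^2\ln P_{\rm list}^*.$$

*Memoryless AVCs.* Here $s$ is a sequence of $n$ states, and capacities refer to uniform messages. We consider two classes.

1. The alphabets are finite, there are no cost constraints, and $C=\max_{P_X}\min_{P_S}I(X;Y)>0$. Let $\ell$ be the largest integer for which some kernel $U$ makes $\sum_sP_{Y|X,S}(y|x_1,s)U(s|x_2,\dots,x_\ell)$ symmetric in $x_1,\dots,x_\ell$. It is finite [6], and the channel is *symmetrizable* if $\ell\ge2$.
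2. $Y_k=x+s+\sigma N_k\in\mathbb R^n$ with $\|x\|^2\le nP$ and $\|s\|^2\le n\Lambda$, where $\Lambda/P$ is not an integer. Let $\ell=\lceil\Lambda/P\rceil$ and $C=\frac12\log_2(1+P/(\Lambda+\sigma^2))$.

In both classes, the capacity with one list decoder of size $K$ is known to be $C$ if $K\ge\ell$ and zero otherwise. See [5], [6] for the first class and [7] for the second. A finite AVC with $C=0$ has zero list capacity, so (1) already settles that case.

## III. Main Results

### A. One-Shot Achievability for Lossless Transmission

Define
$$c_K=\frac{2}{(K-1+\sqrt2)^2},\qquad r(f)=\inf_{y\in\mathbb R^b}\ \min_{A\subseteq\mathcal W,\,|A|=K+1}\ \max_{w\in A}\operatorname{dist}(y,\Theta_{f(w)}).$$

**Theorem 1.** *Consider lossless transmission over (2). For every encoder $f$ there are $K$ isolated decoders such that, for all $\sigma>0$ and $0<\lambda<1$,*
$$P_e\le(1-\lambda)^{-bK/2}\exp\Big(-\frac{\lambda c_K\,r(f)^2}{2\sigma^2}\Big).\tag{3}$$
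*Moreover, $E_{\rm list}=\max_fr(f)^2/2$. Hence $E_{\rm iso}\ge c_KE_{\rm list}$.*

The encoder is unchanged, and $c_K$ does not depend on the source, the dimension or the state set. Clearly $c_1=1$ is optimal. The constant is optimal for larger $K$ as well, even if the encoder may be redesigned.

**Theorem 2.** *For every $K\ge2$ there are a uniform source and a channel (2) for which lossless transmission has $E_{\rm list}=1/2$ and $E_{\rm iso}=c_K/2$.*

Thus $K$ observations with one guess each can have an exponent about $K^2/2$ times smaller than one observation with $K$ guesses. The source alphabet in our example has tower size in $K$.

### B. Lossy Transmission

The lossless assumption in Theorem 1 cannot be removed.

**Theorem 3.** *For every $K$ there are a finite uniform source, a distortion measure and a channel (2) with the following properties at $D=0$. For all $\sigma>0$, a list of size two achieves $P_{\rm list}\le|\mathcal W|e^{-1/(8\sigma^2)}$, whereas every code with $K$ isolated decoders has $P_e\ge2^{-K}/|\mathcal W|$.*

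### C. Long Blocklengths

**Theorem 4.** *For both classes of AVCs in Section II, the capacity with $K$ isolated decoders is $C$ if $K\ge\ell$ and zero otherwise.*

*Suppose $K\ge\ell$, and consider an iid source with finite source and reconstruction alphabets, additive distortion and rate-distortion function $R(D)$. If $D>\mathbb E[\min_zd(W,z)]$ and $R(D)<\kappa C$, then $m$ source symbols can be sent in $\lfloor\kappa m\rfloor$ channel uses with $P_e\to0$.*

The proof is in Appendix B.

### D. Comparison with Shared and Disjoint Codebooks

Call a code *partitioned* if its messages are split into $J$ classes, its decoders are split into $J$ equal groups, and all decoders in group $j$ use one map with values in class $j$. This is the architecture of the baseline ($J=1$), disjoint ($J=K$) and hybrid schemes of [1], with codewords in the role of messages.

**Proposition 1.** *Fix $K$ and a symmetrizable AVC of the first class. Consider codes for $M\to\infty$ uniform messages.*

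1. *Partitioned codes satisfy $\liminf P_e\ge J^{-1}(1-1/\ell)^{K/J}$.*
2. *If each link is instead given its own state sequence, all codes satisfy $\liminf P_e\ge(1-1/\ell)^K$.*

The proof is in Appendix C. Theorem 4 therefore needs both a different architecture and a common state.

## IV. Handover Lemma

A *score vector* is a vector $v\in[0,1]^M$ with at most $K$ nonzero entries. Let $a_k(\cdot)$ be the $k$th largest of its arguments, or zero if there are fewer than $k$. Set
$$\rho=\frac1{K-1+\sqrt2},\qquad t_k=(K+1-2k)\rho,$$
and for $1\le k\le K$ and $0\le w\le M$ define
$$G_{k,w}(v)=a_k(v_1,\dots,v_w)-a_{K+1-k}(v_{w+1},\dots,v_M).\tag{4}$$
This measures the evidence that the $k$th list entry is at most $w$.

Rule $k$ outputs $\omega_k(v)$, the least $w\ge1$ with $G_{k,w}(v)>t_k$, or $1$ if there is none. Its *margin* for $w$ is
$$\mu_{k,w}(v)=\min\{G_{k,w}(v)-t_k,\ t_k-G_{k,w-1}(v)\}.$$

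**Lemma 1 (Handover).** *The following hold for score vectors.*

1. *If $\mu_{k,w}(v)>0$, then $\omega_k(v)=w$.*
2. *If $v_w=1$, then $\max_k\mu_{k,w}(v)\ge\rho$ and $\sum_k(\mu_{k,w}(v))_+^2\ge2\rho^2=c_K$.*
3. *We have $|\mu_{k,w}(v)-\mu_{k,w}(v')|\le2\|v-v'\|_\infty$. If $v(y)$ is a score vector for every $y\in\mathbb R^b$ and has $L$-Lipschitz coordinates, then $\mu_{k,w}(v(y))$ is $L$-Lipschitz.*

The proof is in Appendix A. For intuition, take $K=2$ and $v=(v_1,1,v_3)$ with $v_1v_3=0$. Rule 1 reports message 2 when $v_1-v_3\le\rho$, and rule 2 reports it when $v_1-v_3>-\rho$. The ranges overlap, so one rule always reports it with room to spare.

## V. Proof of Theorem 1

Write $r=r(f)$. The bound (3) is trivial if $r=0$. Otherwise put
$$v_w(y)=\big(1-\operatorname{dist}(y,\Theta_{f(w)})/r\big)_+,\qquad g_k(y)=\omega_k(v(y)).$$
By the definition of $r$, each $v(y)$ is a score vector. Its coordinates are $1/r$-Lipschitz.

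Fix $w$ and $s$, and let $\theta=\theta(f(w),s)$ and $\mu_k=\mu_{k,w}(v(\theta))$. Then $v_w(\theta)=1$. By parts 1 and 3 of Lemma 1, decoder $k$ is correct whenever $\sigma\|N_k\|<r\mu_k$. Since $\mathbb E[e^{\lambda\|N_k\|^2/2}]=(1-\lambda)^{-b/2}$, it errs with probability at most
$$(1-\lambda)^{-b/2}\exp\big(-\lambda r^2(\mu_k)_+^2/(2\sigma^2)\big).$$
Multiplying over $k$ and using part 2 gives (3).

It remains to find $E_{\rm list}$. The list $\{w:\operatorname{dist}(Y,\Theta_{f(w)})<r\}$ fails only if $\sigma\|N\|\ge r$, so it attains the exponent $r^2/2$.

Conversely, for $\delta>0$ choose $y_0$ and $K+1$ messages whose signal sets each contain a point within $r+\delta$ of $y_0$. Any list decoder omits one of these messages on at least a fraction $1/(K+1)$ of the ball of radius $\delta$ around $y_0$. Under the corresponding state,
$$P_{\rm list}\ge c\,\sigma^{-b}e^{-(r+2\delta)^2/(2\sigma^2)},$$
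where $c>0$ depends on neither $\sigma$ nor the decoder. Let $\sigma\to0$ and then $\delta\to0$. There are finitely many encoders, so $E_{\rm list}=\max_fr(f)^2/2$. ∎

## VI. Proof of Theorem 2

We force all $K$ decoders to change messages along one short segment, on which $K-1$ messages must remain protected. Finding such a shift by a coloring argument is an idea of Berger et al. [9, Th. 3]. We run it inside a graph of large girth, which keeps the list exponent large.

### A. The Channel

Let $\tau_0=K!$ and $\tau_{i+1}=2^{\tau_i}$. By a theorem of Erdős [10], there is a graph $H$ on $\{1,\dots,M\}$, for some $M$, with girth greater than $K^2$ and independence number less than $M/(K\tau_{K-1})$. In this section, a *path* always has increasing vertices.

The source is uniform on the vertices, which are also the channel inputs. Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. A path $(x_1,\dots,x_K)$ is assigned the point $\sqrt2\sum_ie_{x_i}$. A path $(x_0,\dots,x_K)$ is assigned the segment joining the points of $(x_0,\dots,x_{K-1})$ and $(x_1,\dots,x_K)$, which has length $2$. The set $\Theta_x$ consists of:

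- the point $\sqrt2e_x$;
- the points of all $K$-vertex paths containing $x$;
- the segments of all paths $(x_0,\dots,x_K)$ with $x\in\{x_1,\dots,x_{K-1}\}$.

Call two vertices *linked* if a path with at most $K-1$ edges joins them. Every point of $\Theta_x$ has coordinate $\sqrt2$ at $x$, and zero at every other vertex not linked to $x$. Thus the signal sets of unlinked vertices are at distance at least $2$.

No $K+1$ vertices are pairwise linked. Otherwise, joining consecutive ones would give a path with between $K$ and $K(K-1)$ edges from the least to the greatest. A second path with at most $K-1$ edges has the same endpoints, so $H$ would have a cycle shorter than $K^2$. The identity encoder therefore has $r\ge1$, and $E_{\rm list}\ge1/2$.

By Theorem 1, it now suffices to prove $E_{\rm iso}\le c_K/2$.

### B. Margins of an Arbitrary Code

Suppose $E_{\rm iso}>c_K/2$. For a given code, define
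$$p_{k,w}(\theta)=\Pr[g_k(\theta+\sigma N)=w],\qquad z_{k,w}(\theta)=\sigma\big(\Phi^{-1}(p_{k,w}(\theta))\big)_+,$$
where $\Phi$ is the standard Gaussian cdf. The Neyman–Pearson lemma gives
$$p_{k,w}(\theta')\ge\Phi\big(\Phi^{-1}(p_{k,w}(\theta))-\|\theta-\theta'\|/\sigma\big),$$
as in [11]. Hence $z_{k,w}$ is 1-Lipschitz unless $p_{k,w}\equiv1$. Say that decoder $k$ *serves* $w$ at $\theta$ if $z_{k,w}(\theta)>0$. This means $p_{k,w}(\theta)>1/2$, so a decoder serves at most one message at each point.

For $\theta\in\Theta_{f(w)}$ we have $\prod_k(1-p_{k,w}(\theta))\le MP_e$. Also, for every $\lambda>1$ there is $c>0$ with $1-\Phi(t)\ge ce^{-\lambda t_+^2/2}$ for all $t$. Taking $\lambda$ close to one and $\sigma$ small, we obtain a code and a number $\gamma>c_K$ such that
$$\sum_kz_{k,w}(\theta)^2\ge\gamma\quad\text{for all }w\text{ and all }\theta\in\Theta_{f(w)}.\tag{5}$$

By (5), at most $K$ messages share an input. The image of $f$ thus has at least $M/K$ vertices, and it induces a subgraph $H'$ with chromatic number greater than $\tau_{K-1}$. Identify each vertex of $H'$ with one message mapped to it.

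At the point of a $K$-vertex path in $H'$, all $K$ of its messages must be served. Each is therefore served by exactly one decoder, with $z_{k,w}\ge\sqrt\gamma$. Color the path by the resulting bijection from its positions to the decoders. This uses at most $K!$ colors.

### C. A Forced Shift

Call a coloring of the $i$-vertex paths *proper* if, in every $(i+1)$-vertex path, the first $i$ and the last $i$ vertices receive different colors.

For $i\ge2$, a proper coloring with $t$ colors yields a proper coloring of the $(i-1)$-vertex paths with $2^t$ colors. This is the standard arc-graph argument [12]. Color each shorter path by the set of colors of the $i$-vertex paths that begin with it. The color of an $i$-vertex path belongs to the set of its initial subpath, and by properness it does not belong to the set of its final subpath.

If our coloring were proper, $K-1$ such steps would color $H'$ with $\tau_{K-1}$ colors, which is impossible. So some path $(x_0,\dots,x_K)$ in $H'$ has the same color at both ends of its segment. After renumbering, decoder $k$ serves $x_{k-1}$ at one end and $x_k$ at the other. In particular, no $p_{k,w}$ is identically one.

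Parametrize the segment by arc length $u\in[0,2]$. The sets on which decoder $k$ serves different messages are open and disjoint. By connectedness, it serves no message at some $u_k$. The Lipschitz property gives $z_{k,w}\le|u-u_k|$ for all $w$. At the endpoints this forces $u_k\in[\sqrt\gamma,2-\sqrt\gamma]$. Two of the $u_k$ are therefore at a distance
$$\Delta\le\frac{2-2\sqrt\gamma}{K-1}.$$

At their midpoint, the other $K-2$ decoders leave one of $x_1,\dots,x_{K-1}$ unserved. Applying (5) to that message gives $\gamma\le2(\Delta/2)^2$. Thus $(K-1)\sqrt{2\gamma}\le2-2\sqrt\gamma$, which rearranges to $\gamma\le c_K$, a contradiction. ∎

## VII. Proof of Theorem 3

The source is a Borsuk graph, and the argument follows the topological method for graph coloring [13]. Let $B=2\cdot5^{K+1}$ and $\delta=1/(4B)$. Let $\mathcal W$ be a maximal $\delta$-separated subset of the unit sphere $\mathbb S^K\subset\mathbb R^{K+1}$. Every point of the sphere is within $\delta$ of $\mathcal W$. By comparing volumes, it is within $2\delta$ of at most $B/2$ elements of $\mathcal W$.

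Join $w$ and $w'$ if $\|w+w'\|\le4\delta$. The reconstructions are the independent sets $z$ of this graph, and $d(w,z)=\mathbb 1\{w\notin z\}$. On an odd cycle of length $t$, the alternating sum of the vectors $w_i+w_{i+1}$ is $2w_1$. Hence $2\le4\delta t$, so $t>B$. Any $B$ source symbols therefore induce a bipartite graph and are covered by two reconstructions.

Take input alphabet $\mathcal W$ and
$$\Theta_x=\{\theta\in[0,1]^{\mathcal W}:\ \theta_x=1,\ \theta\text{ has at most }B\text{ nonzero entries}\}.$$
Use the identity encoder. If $\sigma\|N\|_\infty<1/2$, the set $\{x:Y_x>1/2\}$ contains $W$ and has at most $B$ elements. Covering it by two reconstructions gives the stated bound on $P_{\rm list}$.

Now take any encoder $f$ and any $K$ isolated decoders. Let $\psi(t)=\min\{1,(2-t/\delta)_+\}$, and for $u\in\mathbb S^K$ put
$$\theta(u)_x=\max_{w:f(w)=x}\max\{\psi(\|w-u\|),\psi(\|w+u\|)\},$$
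where an empty maximum is zero. The map $\theta$ is continuous and even, and $\theta(u)\in\Theta_{f(w)}$ whenever $\|w-u\|\le\delta$. With $p_{k,w}(\theta)=\Pr[w\in g_k(\theta+\sigma N)]$, define the continuous functions
$$h_k(u)=\sum_w\psi(\|w-u\|)\big(p_{k,w}(\theta(u))-\tfrac12\big)_+.$$

By the Borsuk–Ulam theorem, some $u$ satisfies $h_k(u)=h_k(-u)$ for all $k$. Suppose one of these values is positive. Then there are $w$ within $2\delta$ of $u$ and $w'$ within $2\delta$ of $-u$, each lying in $g_k(\theta(u)+\sigma N)$ with probability above $1/2$. Some output contains both, which is impossible because they are adjacent.

So every $h_k(u)$ is zero. Choose $w$ within $\delta$ of $u$, and a state that maps $f(w)$ to $\theta(u)$. Given $W=w$, each decoder fails independently with probability at least $1/2$. Hence $P_e\ge2^{-K}/|\mathcal W|$. ∎

## VIII. Numerical Example

By Theorems 1 and 2, the worst-case cost of isolation in lossless transmission at high SNR is $10\log_{10}(1/c_K)$ dB.

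| $K$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| $c_K$ | 0.343 | 0.172 | 0.103 | 0.028 |
| Cost (dB) | 4.6 | 7.7 | 9.9 | 15.5 |

For long blocks, let $X,S\in\{0,1\}$, and let each decoder see the real sum $X+S$ through its own erasure channel with erasure probability $\delta<1$. Then $C=(1-\delta)/2$.

The choice $s=x_2$ symmetrizes two inputs. Symmetry in three inputs would require $U(\cdot|1,1)$ to be $U(\cdot|0,0)$ shifted by two, which is impossible. Hence $\ell=2$. With $K=2$, shared and disjoint codebooks both have limiting error at least $1/4$ at every positive rate. Two handover decoders achieve every rate below $(1-\delta)/2$.

## IX. Conclusion

We compared $K$ isolated decoders with a list of size $K$ under a common unknown state. On one-shot Gaussian channels, the worst-case ratio of small-noise exponents is exactly $c_K$ for lossless transmission, and zero for lossy transmission when $K\ge2$. On the two classes of AVCs considered, isolation costs no capacity. We have not treated error exponents at positive rates, finite AVCs with cost constraints, or side information.

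## Appendix A: Proof of Lemma 1

Part 1 holds because $G_{k,w}$ is nondecreasing in $w$.

For part 2, suppose $v_w=1$. This is a largest entry, and at most $K-1$ others are nonzero. Hence $G_{1,w}=1$ and $G_{K,w-1}=-1$. For $1\le k<K$ we also have
$$G_{k,w-1}=a_k(v_1,\dots,v_{w-1})-a_{K-k}(v_{w+1},\dots,v_M)=G_{k+1,w}.$$
Call this common value $F_k$, and set $F_0=1$ and $F_K=-1$. With $\xi_k=F_k-(K-2k)\rho$ and $\alpha=(\sqrt2-1)\rho$, we obtain
$$\mu_{k,w}=\rho+\min\{\xi_{k-1},-\xi_k\},\qquad \xi_0=\alpha,\qquad \xi_K=-\alpha.$$

Choose $k$ with $\xi_{k-1}\ge0\ge\xi_k$. Then $\mu_{k,w}=\rho+\beta$ for some $\beta\ge0$, which proves the first claim. If $\beta\ge\alpha$, then $\mu_{k,w}^2\ge2\rho^2$ and we are done. Otherwise we find a second index $j$.

- If $\xi_k=-\beta$, let $j$ be the first index after $k$ with $\xi_j<-\beta$. It exists because $\xi_K<-\beta$.
- If instead $\xi_{k-1}=\beta$, let $j$ be the first index with $\xi_j\le\beta$. Then $1\le j<k$, because $\xi_0>\beta$.

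In both cases $\mu_{j,w}\ge\rho-\beta>0$, and $(\rho+\beta)^2+(\rho-\beta)^2\ge2\rho^2$.

For part 3, order statistics are 1-Lipschitz in the sup norm, which gives the first claim. For the second, write (4) as $A(y)-A'(y)$. Both terms are nonnegative and $L$-Lipschitz. They are never both positive, since that would require $K+1$ nonzero scores.

The Lipschitz bound between two points is immediate if the same term vanishes at both. Otherwise, say $A(y)>0$ and $A'(y')>0$. By connectedness, both terms vanish somewhere on the segment from $y$ to $y'$, so $A(y)+A'(y')\le L\|y-y'\|$. Thus each $G_{k,w}$, and hence each $\mu_{k,w}$, is $L$-Lipschitz. ∎

## Appendix B: Proof of Theorem 4

The capacity converse follows from (1) and the known list capacities. For achievability we need scores that vary little from one receiver to another. We obtain them by randomized smoothing, in the spirit of [11].

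*Scores.* Let $K\ge\ell$ and $R<C$. Append to the channel a memoryless kernel $T$ with parameter $0<\eta<1$. In the finite case, $T$ replaces each output by a uniform symbol with probability $\eta$. This map is injective on distributions, so $\ell$ is unchanged. In the Gaussian case, $T$ adds independent Gaussian noise of variance $\eta^2$.

For small $\eta$, the list capacity of the degraded channel exceeds $R$. Fix such an $\eta$, and take list codes of rate at least $R$ for that channel, with decoders $\varphi$ and errors at most $\varepsilon$, where $0<\varepsilon\to0$. With $\tilde Y$ denoting the output of $T$, define
$$q_w(y)=\Pr[w\notin\varphi(\tilde Y)\mid Y=y],\qquad F_w(y)=\sqrt{\ln(1/q_w(y))},$$
$$\beta=\sqrt{\ln(K+1)},\qquad r=\sqrt{\tfrac12\ln(1/\varepsilon)}-\beta,\qquad v_w=\min\{1,(F_w-\beta)_+/r\}.$$
Note that $r\to\infty$. A positive score means $q_w<1/(K+1)$, and $\sum_w(1-q_w)\le K$, so $v(y)$ is a score vector. Also, $v_w=1$ when $q_w\le\sqrt\varepsilon$. Decoder $k$ outputs $\omega_k(v(Y_k))$.

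*Concentration.* Fix a message $w$ and a state sequence $s$, and let $\Gamma_k=\mu_{k,w}(v(Y))$. We claim that
$$\operatorname{Var}\Gamma_k\le B/r^2\tag{6}$$
for a constant $B$ independent of $n$, $w$ and $s$. Below, $q$ and $F$ stand for $q_{w'}$ and $F_{w'}$ for an arbitrary message $w'$.

In the Gaussian case, write $\tilde Y=y+\eta N'$. Unless $q$ is identically zero or one,
$$\nabla\ln q=\eta^{-1}\,\mathbb E[N'\mid w'\notin\varphi(\tilde Y)].$$
For a unit vector $e$ and $t>0$, Jensen's inequality gives $t\,\mathbb E[\langle e,N'\rangle\mid w'\notin\varphi(\tilde Y)]\le t^2/2+F^2$. Hence $\|\nabla\ln q\|\le\sqrt2F/\eta$, and $\|\nabla F\|\le1/\eta$. By Lemma 1, $\Gamma_k$ is a $1/(\eta r)$-Lipschitz function of $Y$. The Gaussian Poincaré inequality [14] gives (6) with $B=\sigma^2/\eta^2$.

In the finite case, fix $y$ with $v_{w'}(y)>0$. If $q(y)=0$, then $q\equiv0$ and the score is constant. Otherwise let $\nu$ be the law of $\tilde Y$ given $Y=y$ and $w'\notin\varphi(\tilde Y)$. Let $\delta_i$ be the total variation distance between its $i$th marginal and $T(\cdot|y_i)$. Since $T^n(\cdot|y)$ is a product measure, Pinsker's inequality and superadditivity of divergence, in nats, give
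$$\sum_i\delta_i^2\le\tfrac12D_{\rm KL}\big(\nu\,\|\,T^n(\cdot|y)\big)=\tfrac12F(y)^2.$$

Let $y^{(i)}$ be obtained by replacing $y_i$ with any symbol $y_i'$. Then $q(y^{(i)})/q(y)$ is the $\nu$-mean of $T(\tilde Y_i|y_i')/T(\tilde Y_i|y_i)$. This ratio lies in $[0,|\mathcal Y|/\eta]$ and has mean one under $T(\cdot|y_i)$. Therefore
$$\big(F(y)-F(y^{(i)})\big)_+\le\frac{\big(\ln(q(y^{(i)})/q(y))\big)_+}{F(y)}\le\frac{|\mathcal Y|\,\delta_i}{\eta F(y)}.$$
It follows that $\sum_i(v_{w'}(y)-v_{w'}(y^{(i)}))_+^2\le|\mathcal Y|^2/(2\eta^2r^2)$. The sum is zero when $v_{w'}(y)=0$, so at most $K$ messages contribute.

Let $Y^{(i)}$ be $Y$ with coordinate $i$ resampled. The Efron–Stein inequality [14], part 3 of Lemma 1 and the exchangeability of $(Y,Y^{(i)})$ yield
$$\operatorname{Var}\Gamma_k\le2\sum_i\mathbb E\|v(Y)-v(Y^{(i)})\|_\infty^2\le4\,\mathbb E\sum_{w',i}\big(v_{w'}(Y)-v_{w'}(Y^{(i)})\big)_+^2\le\frac{2K|\mathcal Y|^2}{\eta^2r^2}.$$
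This proves (6).

*Error probability.* Fix $s$. By Markov's inequality, $\Pr[v_W(Y)<1]\le\sqrt\varepsilon$. So all but a fraction $2\sqrt\varepsilon$ of the messages satisfy $\Pr[v_w(Y)=1\mid W=w]\ge1/2$. For such a message, Lemma 1 gives an index $k$ with $\Pr[\Gamma_k\ge\rho]\ge1/(2K)$. Comparing $\Gamma_k$ with an independent copy shows that
$$\operatorname{Var}\Gamma_k\ge\rho^2\Pr[\Gamma_k\ge\rho]\Pr[\Gamma_k\le0].$$
Decoder $k$ is correct when its margin is positive. Hence, uniformly in $s$,
$$P_e\le2\sqrt\varepsilon+\frac{2KB}{\rho^2r^2}\to0.$$

*Source coding.* A constant source needs no transmission. Otherwise, the assumption on $D$ and the convexity of the rate-distortion function give $R(D)<H(W)$. Choose $R(D)<R'<\min\{\kappa C,H(W)\}$, and let $M'=\lceil2^{mR'}\rceil$.

There is a channel code with exactly $2M'$ messages and vanishing $P_e$. Indeed, a random subcode of a larger code preserves the average error up to $o(1)$ for all states, by Hoeffding's inequality and a union bound. In the Gaussian case, the union is over a $1/n$-net of the states. This net has size $e^{O(n\ln n)}$ and approximates every error probability within $O(1/n)$.

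Take a quantizer with at most $M'$ cells and vanishing excess-distortion probability. Discard the source sequences of probability above $1/M'$, whose total probability vanishes because $R'<H(W)$. Split each cell greedily into bins of probability between $1/M'$ and $2/M'$, plus at most one lighter bin.

There are at most $2M'$ bins, so each can be sent as a distinct message. Each decoder outputs the reconstruction of the cell containing its decoded bin. Every bin has at most four times the uniform probability. For every state, the channel therefore contributes at most four times the error of the channel code. ∎

## Appendix C: Proof of Proposition 1

We use the symmetrization attack of [5], [6]. Let $\pi$ be any message distribution and $g$ any decoder. Draw $W_1,\dots,W_\ell$ iid from $\pi$ and transmit $W_1$. Generate the state letter by letter from $U$, using the codewords of $W_2,\dots,W_\ell$.

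The law of $Y$ is then symmetric in the $\ell$ messages. The number of $W_i$ equal to $g(Y)$ is at most one plus the number of equal pairs among them. Hence
$$\Pr[g(Y)=W_1]=\frac1\ell\,\mathbb E\big|\{i:W_i=g(Y)\}\big|\le\frac1\ell+\ell\max_w\pi(w).\tag{7}$$
The state is independent of $W_1$, so some fixed state sequence also satisfies this bound.

For part 1, take $\pi$ uniform on the largest class, which has probability at least $1/J$. Only that class's $K/J$ decoders can be correct, and their errors are iid given the message and the state. Jensen's inequality and (7) give the claim.

For part 2, choose the states one link at a time. For link $k$, apply (7) with $\pi$ equal to the law of $W$ given that decoders $1,\dots,k-1$ fail. By induction, this event has probability at least $(1-1/\ell)^{k-1}-o(1)$, so $\max_w\pi(w)=O(1/M)$. Decoder $k$ then fails with conditional probability at least $1-1/\ell-o(1)$, which completes the induction. ∎
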